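# The one-sided mean kernel: exact divisibility conditions and strict positive definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chrysanthos et al. proved that their one-sided mean kernel is positive definite when the base kernel is infinitely divisible. We show that, on sequences of length at most $n$, it is enough that the powers of a non-negative base kernel with exponents $1/\big(n\binom{n-1}{l-1}\big)$, $1\le l\le n$, be positive definite. This is optimal: a set of exponents gives the same guarantee for all base kernels exactly when the closed additive semigroup it generates contains these numbers. For unbounded lengths, infinite divisibility is necessary. We also strengthen the conclusion. For a positive, continuous, infinitely divisible radial basis kernel on a Polish space, the one-sided mean kernel is strictly positive definite and characteristic once the constant sequences of length at least two are removed, and this removal is unavoidable.

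## 1 Introduction

To apply kernel methods to sequences over a space $\mathcal X$, one usually builds a kernel on $\mathcal X^*=\bigcup_{l\ge1}\mathcal X^l$ from a *base kernel* $k$ on $\mathcal X$. It then matters which base kernels make the result positive definite (p.d.). Cuturi et al. [3] showed that the global alignment kernel is p.d. when $k$ and $k/(1+k)$ are, and a converse is credited to Tanaka (2026) in [4]. Amin et al. [5] showed that p.d. sequence kernels can fail to distinguish distributions, and constructed kernels over finite alphabets that do not.

Our subject is the one-sided mean kernel $k^*$ of Chrysanthos, Beauseroy, Snoussi, Grall and Ferrand [1]. Their theorem, restated in [2], makes three assertions: $k^*$ is p.d. if $k$ is infinitely divisible, it is a product kernel on sequences of equal length, and it is a radial basis kernel if $k$ is. For lengths at most $n$, the proof in [1] uses the positive definiteness of $k^{1/n!}$. We know of no later improvement.

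We determine exactly which powers of $k$ have to be assumed p.d., and we prove a converse for unbounded lengths. The third assertion needs a correction, because $k^*$ does not distinguish $(a)$ from $(a,a)$. We show that constant sequences are the only exception, and we obtain strict and quantitative forms of the corrected statement.

Throughout, a base kernel is a symmetric function $k:\mathcal X\times\mathcal X\to[0,\infty)$. Powers are pointwise, with $k^0=1$. A kernel is *p.d.* if its Gram matrices are positive semidefinite, and *strictly p.d.* if they are also invertible at distinct points. A *radial basis kernel* takes values in $[0,1]$ and equals $1$ exactly on the diagonal. We write $[m]=\{1,\dots,m\}$ and $\mathcal X^{\le n}=\bigcup_{l\le n}\mathcal X^l$. The set $\mathcal X^\circ$ is $\mathcal X^*$ without the constant sequences of length at least two.

For $l\le m$, a *dilatation* is a non-decreasing surjection $\epsilon:[m]\to[l]$. These maps form a set $\xi'_{l\to m}$ with $\binom{m-1}{l-1}$ elements. For $\boldsymbol x\in\mathcal X^l$ and $\boldsymbol y\in\mathcal X^m$, the kernel of [1] is

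$$k^*(\boldsymbol x,\boldsymbol y)=k^*(\boldsymbol y,\boldsymbol x)=\prod_{\epsilon\in\xi'_{l\to m}}\prod_{j=1}^m k(x_{\epsilon(j)},y_j)^{\beta_{l,m}},\qquad \beta_{l,m}=\frac1{m\binom{m-1}{l-1}}. \tag{1}$$

## 2 Exact conditions for the one-sided mean kernel

### 2.1 Practical case: polynomial and Gaussian kernels

Two examples show what is gained. The polynomial kernel $k(a,b)=(1+ab)^N$ on $[0,\infty)$, with $N$ a positive integer, is not infinitely divisible. We shall see that

$$k^*\text{ is p.d. on }\mathcal X^{\le n}\iff L_n:=\operatorname{lcm}(1,\dots,n)\text{ divides }N. \tag{2}$$

For the Gaussian kernel $k(a,b)=e^{-(a-b)^2}$ on $\mathbb R$, the kernel $k^*$ is strictly p.d. on $\mathcal X^\circ$. Moreover, sequences of lengths $l<m$ satisfy

$$-\log k^*(\boldsymbol x,\boldsymbol y)\ \ge\ \frac{2(m-l)}{(l+1)(m-1)}\max(\operatorname{Var}\boldsymbol x,\operatorname{Var}\boldsymbol y),$$

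where $\operatorname{Var}$ is the variance of a uniformly chosen entry. The constant is the best possible.

### 2.2 Abstract case: partially divisible kernels

Let $T\subset(0,\infty)$ be non-empty, and let $\langle T\rangle$ be the closure of the set of finite sums of elements of $T$, including $0$.

**Definition 1** *A base kernel $k$ is $T$-divisible if $k^t$ is p.d. for all $t\in T$.*

Products and pointwise limits preserve positive definiteness, so $k^t$ is then p.d. for all $t\in\langle T\rangle$. Infinite divisibility is the case $T=\{1,\frac12,\frac13,\dots\}$, for which $\langle T\rangle=[0,\infty)$.

**Definition 2** *The set $T$ is sufficient at length $n$ if $k^*$ is p.d. on $\mathcal X^{\le n}$ for every $\mathcal X$ and every $T$-divisible $k$ on $\mathcal X$.*

Our main result is the following.

**Theorem 1** *Let $n\ge1$.*

1. *$T$ is sufficient at length $n$ if and only if $\beta_{1,n},\dots,\beta_{n,n}\in\langle T\rangle$. If $\beta_{l,n}\notin\langle T\rangle$, there is a positive $T$-divisible radial basis kernel on a finite set $\mathcal X$ for which $k^*$ is not p.d. on $\mathcal X^l\cup\mathcal X^n$.*

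2. *For each base kernel $k$, the kernel $k^*$ is p.d. on $\mathcal X^*$ if and only if $k$ is infinitely divisible.*

3. *If $k^{\beta_{1,n}},\dots,k^{\beta_{n,n}}$ are strictly p.d., then $k^*$ is strictly p.d. on $\mathcal X^\circ\cap\mathcal X^{\le n}$.*

4. *If $k$ is a radial basis kernel, then $k^*$ is a radial basis kernel on $\mathcal X^\circ$. If $k$ is also infinitely divisible, then for $\boldsymbol x\in\mathcal X^l$, $\boldsymbol y\in\mathcal X^m$ and $l<m$,*
$$k^*(\boldsymbol x,\boldsymbol y)\le\min\big(g(\boldsymbol x),g(\boldsymbol y)\big)^{\frac{m-l}{(l+1)(m-1)}}, \tag{3}$$
*where $g(\boldsymbol x)$ is the geometric mean of all the $k(x_i,x_{i'})$, $i,i'\in[l]$, and likewise for $\boldsymbol y$. The exponent is optimal for every $l<m$.*

5. *Let $k$ be a positive, continuous, infinitely divisible radial basis kernel on a Polish space. Then $\iint k^*\,d\mu\,d\mu>0$ for every non-zero finite signed Borel measure $\mu$ on $\mathcal X^\circ$. In particular, $k^*$ is strictly p.d. and characteristic on $\mathcal X^\circ$.*

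The "if" part of property 2 is the result of [1]. Property 1 has two explicit special cases:

- The half-line $[t,\infty)$ is sufficient at length $n$ if and only if $1/t\ge B_n:=n\binom{n-1}{\lfloor(n-1)/2\rfloor}$.
- For a positive integer $N$, the set $\{1/N\}$ is sufficient at length $n$ if and only if $L_n$ divides $N$. Here we use the identity $\operatorname{lcm}_{l\in[n]}\,n\binom{n-1}{l-1}=L_n$ of Nair and Farhi (see [6]).

The order $n!$ of [1] thus drops to $L_n=e^{n+o(n)}$ for a single root and to $B_n\sim2^n\sqrt{n/(2\pi)}$ for a half-line. Neither value can be lowered.

## 3 Demonstration of the main theorem

### 3.1 Principle

For sufficiency we keep the idea of [1], which is to write a Gram matrix as a Schur product over an index set common to all lengths. We use the $2^{n-1}$ trajectories of a Pólya urn as the index set, and their probabilities are exactly the numbers $\beta_{l,n}$.

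Necessity requires a different argument. For $1<l<n$, the exponent $\beta_{l,n}$ occurs only between sequences of different lengths, so it is not enough to find a kernel whose $\beta_{l,n}$-th power is indefinite. We construct a $T$-divisible kernel for which a section of that power is not controlled by any power of the kernel on the remaining letters. An off-diagonal block of a Gram matrix then violates the Cauchy–Schwarz inequality.

We use the following known results.

- **Schoenberg's theorem** [7, Ch. 3]. A positive infinitely divisible kernel with unit diagonal has the form $\exp(-\|\varphi(a)-\varphi(b)\|^2)$, where $\varphi$ maps into a Hilbert space.
- **Gaussian kernels** [8, Thm. 3.1]. On a separable Hilbert space, $\iint e^{-\|u-v\|^2}d\mu(u)\,d\mu(v)>0$ for every non-zero finite signed Borel measure $\mu$.
- **The Lusin–Souslin theorem** [9, Thm. 15.1]. A continuous injection between Polish spaces maps Borel sets to Borel sets.

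### 3.2 Formal definition of weights and paths

For $l\le m$, exactly $\binom{j-1}{i-1}\binom{m-j}{l-i}$ dilatations satisfy $\epsilon(j)=i$. Hence

$$k^*(\boldsymbol x,\boldsymbol y)=\prod_{i\in[l],\,j\in[m]}k(x_i,y_j)^{w^{l,m}_{ij}},\qquad w^{l,m}_{ij}=\beta_{l,m}\binom{j-1}{i-1}\binom{m-j}{l-i}. \tag{4}$$

The weight $w^{l,m}_{ij}$ is positive exactly when $0\le j-i\le m-l$. Note that $w^{l,l}_{ii}=1/l$ and $w^{l,m}_{ll}=\beta_{l,m}$.

Let $\Gamma_n$ be the set of *paths* $\gamma=(\gamma_1,\dots,\gamma_n)$ with $\gamma_1=1$ and $\gamma_{p+1}-\gamma_p\in\{0,1\}$. Give the path $\gamma$ the mass $\beta_{\gamma_n,n}$. From $\beta_{j,m}=(j-1)!\,(m-j)!/m!$ we get

$$\beta_{j,m}=\beta_{j,m+1}+\beta_{j+1,m+1}.$$

By downward induction on $m$, the paths extending a given prefix $(\gamma_1,\dots,\gamma_m)$ have total mass $\beta_{\gamma_m,m}$. The case $m=1$ shows that the masses define a probability $\mathbb P$. Under $\mathbb P$, the path is a Markov chain with

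$$\mathbb P(\gamma_{p+1}=i+1\mid\gamma_p=i)=\frac{\beta_{i+1,p+1}}{\beta_{i,p}}=\frac i{p+1},\qquad \mathbb P(\gamma_p=i)=\binom{p-1}{i-1}\beta_{i,p}=\frac1p. \tag{5}$$

This is the classical Pólya urn.

### 3.3 Developments

**Factorization.** Let $l\le m\le n$ and $0\le j-i\le m-l$. Counting prefixes gives

$$\begin{aligned}\mathbb P(\gamma_l=i,\gamma_m=j)&=\binom{l-1}{i-1}\binom{m-l}{j-i}\beta_{j,m}\\&=\frac{(l-1)!\,(m-l)!\,(j-1)!\,(m-j)!}{m!\,(i-1)!\,(l-i)!\,(j-i)!\,(m-l-j+i)!}=w^{l,m}_{ij}.\end{aligned} \tag{6}$$

For all other $i,j$, both sides vanish. It follows that

$$\sum_jw^{l,m}_{ij}=\frac1l,\qquad\sum_iw^{l,m}_{ij}=\frac1m, \tag{7}$$

and that

$$k^*(\boldsymbol x,\boldsymbol y)=\prod_{\gamma\in\Gamma_n}k(x_{\gamma_l},y_{\gamma_m})^{\beta_{\gamma_n,n}}. \tag{8}$$

Define $\Psi:\mathcal X^{\le n}\to\mathcal X^{\Gamma_n}$ by $\Psi(\boldsymbol x)=(x_{\gamma_l})_{\gamma\in\Gamma_n}$, where $l$ is the length of $\boldsymbol x$. Equation (8) says that $k^*$ is the tensor product $\bigotimes_\gamma k^{\beta_{\gamma_n,n}}$ evaluated at $\Psi(\boldsymbol x)$ and $\Psi(\boldsymbol y)$.

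*The map $\Psi$ is injective on $\mathcal X^\circ\cap\mathcal X^{\le n}$.* Indeed, $\Psi(\boldsymbol x)=\Psi(\boldsymbol y)$ means that $x_i=y_j$ whenever $0\le j-i\le m-l$. If $l=m$, this gives $\boldsymbol x=\boldsymbol y$. If $l<m$, it gives $y_i=x_i=y_{i+1}$ for $i\le l$ and $y_j=x_l$ for $j\ge l$. Then $\boldsymbol y$ is constant and lies outside $\mathcal X^\circ$.

The restriction to $\mathcal X^\circ$ is needed: by (7), the function $k^*((a,\dots,a),\cdot)$ does not depend on the length of $(a,\dots,a)$.

**An obstruction for each missing exponent.**

**Lemma 1** *Let $w>0$ with $w\notin\langle T\rangle$. On $\{0,1,2,\dots\}\cup\{z\}$, where $z$ is an additional letter, there is a positive kernel $k$ such that:*

*(a) $k(0,\cdot)=1$, and $k(a,b)^2<k(a,a)k(b,b)$ for all distinct letters $a,b$;*

*(b) $k$ is $T$-divisible;*

*(c) for all $\tau,\eta>0$, some finitely supported real family $(c_a)_{a\ge0}$ satisfies*
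$$\sum_{a\ge0}c_a\,k(a,z)^w=1,\qquad\sum_{a,b\ge0}c_ac_b\,k(a,b)^\tau<\eta.$$

*Proof.* Put $s=\inf T$. We have $s>0$, since otherwise multiples of small elements of $T$ would approach $w$. The set

$$E=\{0\}\cup\{e^{-t}:t\in\langle T\rangle\}$$

is compact and closed under multiplication. It contains $1$ but not $e^{-w}$, and $E\setminus\{1\}\subset[0,e^{-s}]$.

The polynomial $Q(u)=1-(u-e^{-w})^2$ satisfies $0<Q<1$ on $E$. By compactness there are $\theta<1$ and $\delta_0>0$ such that $|Q(u)|\le\theta$ for every complex $u$ within distance $\delta_0$ of $E$.

Fix $\alpha\in(e^{-s},1)$, and choose $\delta>0$ with $e^{-s}+\delta\le\alpha$ and $\delta/(1-\alpha)\le\delta_0$. Let $U\subset\mathbb C$ be the union of the open discs of radius $\delta$ centred at the points of $E\setminus\{1\}$. Suppose that $u_1,\dots,u_p$ lie in discs with centres $e_1,\dots,e_p$. All these numbers have modulus at most $\alpha$, so telescoping gives

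$$|u_1\cdots u_p-e_1\cdots e_p|\le p\alpha^{p-1}\delta\le\frac\delta{1-\alpha}\le\delta_0.$$

Since $e_1\cdots e_p\in E$ and $1\in E$, we obtain

$$|Q(u_1\cdots u_p)|\le\theta\qquad\text{for all }p\ge0\text{ and }u_1,\dots,u_p\in U. \tag{9}$$

Let $\nu$ be the area measure on $U$ divided by $\pi\delta^2$. For integers $a,b\ge0$, set

$$h(a,b)=\int_U(u^a-1)(\bar u^{\,b}-1)\,d\nu(u).$$

This is a Gram kernel, and it is real because $U$ is invariant under conjugation. Define

$$k(a,b)=e^{h(a,b)},\qquad k(a,z)=k(z,a)=e^{-a},\qquad k(z,z)=e^{1/s^2}.$$

(a) Clearly $k(0,\cdot)=1$. For distinct integers, $h(a,a)+h(b,b)-2h(a,b)=\int|u^a-u^b|^2d\nu>0$. Also $k(a,z)^2\le1<k(a,a)k(z,z)$.

(b) For a real polynomial $R(u)=\sum_ac_au^a$ and $t>0$, put

$$q_t(R)=\sum_{a,b\ge0}c_ac_b\,k(a,b)^t=\sum_{p\ge0}\frac{t^p}{p!}\sum_{a,b\ge0}c_ac_b\,h(a,b)^p.$$

Each inner sum is non-negative. Let $t\in T$, and keep only the terms $p=0$ and $p=1$. The set $U$ contains the disc of radius $\delta$ around $e^{-t}$, so the mean value inequality for holomorphic functions gives

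$$q_t(R)\ge R(1)^2+t\int_U|R(u)-R(1)|^2d\nu\ge R(1)^2+t\big(R(e^{-t})-R(1)\big)^2.$$

By Cauchy–Schwarz, and because $1/t\le t/s^2$,

$$R(e^{-t})^2\le(1+1/t)\,q_t(R)\le e^{t/s^2}q_t(R).$$

The quadratic form of $k^t$, with coefficient $c_z$ at $z$, is $q_t(R)+2c_zR(e^{-t})+c_z^2e^{t/s^2}$. The last inequality shows that it is non-negative.

(c) Let $(c_a)$ be the coefficients of $R=Q^M$. Then $\sum_ac_ak(a,z)^w=R(e^{-w})=1$. Expanding $\prod_{i\le p}(u_i^a-1)$ and using (9), we find

$$\sum_{a,b}c_ac_b\,h(a,b)^p=\int_{U^p}\Big|\sum_{J\subset[p]}(-1)^{p-|J|}R\Big(\prod_{i\in J}u_i\Big)\Big|^2d\nu^{\otimes p}\le\big(4\nu(U)\big)^p\theta^{2M}.$$

Therefore $q_\tau(R)\le e^{4\tau\nu(U)}\theta^{2M}$, which is less than $\eta$ for large $M$. ∎

**Correlation between two lengths.** The next computation uses the polynomial eigenfunction method, which is standard for urn models [10, 11].

**Lemma 2** *Let $l<m\le n$. Let $F$ and $G$ be centred Hilbert-valued functions of $\gamma_l$ and $\gamma_m$ respectively. Then*
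$$\mathbb E\langle F,G\rangle\le\rho\,\big(\mathbb E\|F\|^2\,\mathbb E\|G\|^2\big)^{1/2},\qquad\rho=\sqrt{\frac{(l-1)(m+1)}{(l+1)(m-1)}}.$$

*Proof.* Give each $[p]$ the uniform law. Let $A_p:L^2([p+1])\to L^2([p])$ be conditional expectation given $\gamma_p$. By (5), this operator and its adjoint are

$$A_pf(i)=\frac{p+1-i}{p+1}f(i)+\frac i{p+1}f(i+1),\qquad A_p^*f(j)=\frac{p+1-j}pf(j)+\frac{j-1}pf(j-1),$$

where terms with zero coefficient are omitted. On a polynomial of degree $r\le p-1$, they preserve the degree and multiply the leading coefficient by $1+\frac r{p+1}$ and $1-\frac rp$ respectively. Thus the self-adjoint operator $A_pA_p^*$ is triangular in the monomial basis, with eigenvalues

$$1-\frac{r(r+1)}{p(p+1)},\qquad 0\le r\le p-1.$$

The eigenvalue $1$ belongs to the constants. Hence $A_p$, which preserves means, has squared norm $\frac{(p-1)(p+2)}{p(p+1)}$ on centred functions. This includes $p=1$, where the norm is zero.

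By the Markov property, conditioning a function of $\gamma_m$ on $\gamma_l$ applies $A_l\cdots A_{m-1}$. The product of the squared norms telescopes to $\rho^2$. Summing over coordinates gives $\mathbb E\|\mathbb E[G\mid\gamma_l]\|^2\le\rho^2\,\mathbb E\|G\|^2$, and Cauchy–Schwarz finishes the proof. ∎

### 3.4 Conclusion of the demonstration

**Property 1.** If every $\beta_{l,n}$ lies in $\langle T\rangle$ and $k$ is $T$-divisible, each factor of (8) is a p.d. kernel on $\mathcal X^{\le n}$. So is their product.

Conversely, suppose that some weight $w=w^{l,m}_{ij}$ is not in $\langle T\rangle$, and take $k$ from Lemma 1. Let $\boldsymbol x^a$ have length $l$, with the integer $a$ at position $i$ and $0$ elsewhere. Let $\boldsymbol y$ have length $m$, with $z$ at position $j$ and $0$ elsewhere. Since $k(0,\cdot)=1$,

$$k^*(\boldsymbol x^a,\boldsymbol x^b)=k(a,b)^{1/l},\qquad k^*(\boldsymbol x^a,\boldsymbol y)=k(a,z)^w,\qquad k^*(\boldsymbol y,\boldsymbol y)=k(z,z)^{1/m}. \tag{10}$$

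Apply Lemma 1(c) with $\tau=1/l$ and $\eta=k(z,z)^{-1/m}$. Give $\boldsymbol x^a$ the coefficient $c_a$ and $\boldsymbol y$ the coefficient $-\eta$. The quadratic form of $k^*$ is then strictly less than $\eta-2\eta+\eta=0$. This applies in particular to $w=w^{l,n}_{ll}=\beta_{l,n}$.

Only finitely many letters occur in this form, and we restrict $\mathcal X$ to them. Finally, replace $k(a,b)$ by $k(a,b)/\sqrt{k(a,a)k(b,b)}$. The new kernel is $T$-divisible, and it is a radial basis kernel by Lemma 1(a). By (7), $k^*(\boldsymbol x,\boldsymbol y)$ is multiplied by $f(\boldsymbol x)f(\boldsymbol y)$, where $f(\boldsymbol x)=\prod_ik(x_i,x_i)^{-1/(2l)}>0$. It therefore remains indefinite.

**Property 2.** Sufficiency follows from property 1. Suppose that $k^*$ is p.d. Sequences of length one show that $k$ is p.d., so either $k=0$, and there is nothing to prove, or $k(c,c)>0$ for some $c$. On sequences of length $m$,

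$$k^*\big((a,c,\dots,c),(b,c,\dots,c)\big)=k(c,c)^{(m-1)/m}\,k(a,b)^{1/m}.$$

Hence $k^{1/m}$ is p.d. for every $m$.

**Property 3.** A tensor product of strictly p.d. kernels is strictly p.d., because its Gram matrices are principal submatrices of Kronecker products of invertible Gram matrices. The claim follows from (8) and the injectivity of $\Psi$.

**Property 4.** By (8), $k^*$ takes values in $[0,1]$ and equals $1$ exactly when $\Psi(\boldsymbol x)=\Psi(\boldsymbol y)$. This proves the first assertion.

For (3), assume first that $k>0$, and take $\varphi$ from Schoenberg's theorem. Let $\sigma_x^2$ and $\sigma_y^2$ be the total variances of $\varphi(x_{\gamma_l})$ and $\varphi(y_{\gamma_m})$. Since $\gamma_l$ and $\gamma_m$ are uniform, $2\sigma_x^2=-\log g(\boldsymbol x)$ and $2\sigma_y^2=-\log g(\boldsymbol y)$. By (6) and Lemma 2,

$$-\log k^*(\boldsymbol x,\boldsymbol y)=\mathbb E\|\varphi(x_{\gamma_l})-\varphi(y_{\gamma_m})\|^2\ge\sigma_x^2+\sigma_y^2-2\rho\sigma_x\sigma_y\ge(1-\rho^2)\max(\sigma_x^2,\sigma_y^2).$$

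As $1-\rho^2=\frac{2(m-l)}{(l+1)(m-1)}$, this is (3). If $k$ has zeros, apply the result to

$$\kappa_\lambda=\exp\big((k^\lambda-1)/\lambda\big),\qquad\lambda>0. \tag{11}$$

This kernel is positive and infinitely divisible, has unit diagonal, and tends pointwise to $k$ as $\lambda\to0$.

For optimality, take the Gaussian kernel on $\mathbb R$, with $y_j=j$ and $x_i=i\,\frac{m+1}{l+1}$. By (5), $x_{\gamma_l}=\mathbb E[\gamma_m\mid\gamma_l]$, so $-\log k^*(\boldsymbol x,\boldsymbol y)=\sigma_y^2-\sigma_x^2$. Here $\sigma_y^2=(m^2-1)/12$ and $\sigma_x^2=\rho^2\sigma_y^2$. Thus (3) is an equality, with both sides in $(0,1)$.

**Property 5.** We pull back a Gaussian kernel along an injection, a device of Christmann and Steinwart [12] also used in [8]. The set $\mathcal X^\circ$ is open in the topological sum of the spaces $\mathcal X^l$, so it is Polish. On it, $k^*$ is a positive, continuous radial basis kernel. It is infinitely divisible, because $(k^*)^t=(k^t)^*$.

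By Schoenberg's theorem, $k^*(\boldsymbol x,\boldsymbol y)=\exp(-\|\Phi(\boldsymbol x)-\Phi(\boldsymbol y)\|^2)$. This formula shows that $\Phi$ is continuous and injective. Its range is separable, so the Hilbert space may be taken separable. If $\mu(C)\ne0$ for a Borel set $C$, then $\Phi(C)$ is Borel by the Lusin–Souslin theorem, and the image of $\mu$ gives it mass $\mu(C)$. The image measure is therefore non-zero, and [8, Thm. 3.1] applies. Theorem 1 is proved. ∎

**The polynomial kernel.** It remains to prove (2). The kernel $(1+ab)^N$ is $\{1/N\}$-divisible, which gives sufficiency.

For necessity we use the Taylor coefficient argument of FitzGerald and Horn [13]. Since $k(0,\cdot)=1$, we may proceed as in (10), with sequences of lengths $l$ and $n$ that vanish outside position $l$. The two diagonal blocks of $k^*$ are $(1+ab)^{N/l}$ and $(1+ab)^{N/n}$, and the off-diagonal block is $(1+ab)^{N\beta_{l,n}}$. Take $r$-th difference quotients at $0$ in both variables and let the step tend to zero. If $k^*$ is p.d., then

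$$\begin{pmatrix}\binom{N/l}r&\binom{N\beta_{l,n}}r\\[3pt]\binom{N\beta_{l,n}}r&\binom{N/n}r\end{pmatrix}$$

is positive semidefinite for every $r$. Non-negativity of the first entry for all $r$ forces $N/l$ to be an integer. That entry then vanishes for large $r$, and so must the off-diagonal entry. Hence $N\beta_{l,n}$ is an integer for each $l$, which means that $L_n$ divides $N$. ∎

## 4 Comparison with other weightings

The order $B_n$ is still exponential, so we ask whether another weighting of the alignments does better. A *weighting* is a symmetric matrix $W=(w^{l,m}_{ij})$ with non-negative entries, indexed by the pairs $(l,i)$ with $1\le i\le l\le n$, such that $w^{l,l}_{ij}=\mathbf 1_{i=j}/l$. It defines a kernel on $\mathcal X^{\le n}$ by

$$k_W(\boldsymbol x,\boldsymbol y)=\prod_{i,j}k(x_i,y_j)^{w^{l,m}_{ij}},$$

which agrees with $k^*$ on sequences of equal length. Between different lengths, this form covers all geometric means of alignment scores with fixed weights, including alignments that repeat elements of both sequences. We call $W$ *one-sided* if, for $l\le m$, its entries vanish unless $0\le j-i\le m-l$.

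**Theorem 2** *Let $n\ge2$, and let $W$ be a weighting.*

1. *$k_W$ is p.d. for every infinitely divisible $k$ if and only if $W$ is positive semidefinite and the entries of each block $w^{l,m}$ sum to $1$.*

2. *If $k_W$ is p.d. for every $T$-divisible $k$, then all entries of $W$ lie in $\langle T\rangle$. For $T=\{1/N\}$ with $N$ a positive integer, this forces $L_n\mid N$. For $T=[t,\infty)$ and one-sided $W$, it forces $1/t\ge n(n-1)$.*

3. *There is a one-sided weighting for which $k_W$ is p.d. whenever $k^t$ is p.d. for all $t\ge\frac1{n(n-1)}$.*

*Proof.* 1. Suppose that $W$ is the Gram matrix of vectors $v_{l,i}$ and has unit block sums. Write $k^\lambda(a,b)=\langle\psi(a),\psi(b)\rangle$. With $\kappa_\lambda$ as in (11),

$$(\kappa_\lambda)_W(\boldsymbol x,\boldsymbol y)=e^{-1/\lambda}\exp\Big(\frac1\lambda\Big\langle\sum_iv_{l,i}\otimes\psi(x_i),\ \sum_jv_{m,j}\otimes\psi(y_j)\Big\rangle\Big).$$

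This kernel is p.d. and tends to $k_W$ as $\lambda\to0$.

Conversely, let $S$ be a block sum. The constant kernel $k=c$ gives $c^{2S}\le c^2$ for every $c>0$, so $S=1$. Next take $k(a,b)=e^{\eta ab}$ on $\mathbb R$, and evaluate $k_W$ at the sequence $(0)$ and at the standard unit vectors of each length. The Schur complement with respect to $(0)$ has entries $\exp(\eta w^{l,m}_{ij})-1$. Dividing by $\eta$ and letting $\eta\downarrow0$ shows that $W$ is positive semidefinite.

2. The argument at (10) used only the product form of the kernel and its diagonal blocks. It therefore proves the first assertion. The entries $1/l$ give the second.

For the third, infinitely divisible kernels are $T$-divisible, so part 1 applies. The vectors $\sum_iv_{l,i}$, $l\in[n]$, have all their inner products equal to $1$, so they coincide. Taking inner products with $v_{l,i}$ and $v_{m,j}$ shows that (7) holds for $W$. If $W$ is one-sided, the first column of $w^{n-1,n}$ gives $w^{n-1,n}_{11}=1/n$, and its first row then gives

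$$w^{n-1,n}_{12}=\frac1{n-1}-\frac1n=\frac1{n(n-1)}.$$

This number must belong to $\langle T\rangle=\{0\}\cup[t,\infty)$.

3. We use the classical linear rescaling of time. Let $w^{l,m}_{ij}$ be the length of $(\frac{i-1}l,\frac il]\cap(\frac{j-1}m,\frac jm]$. If this length is positive and $l\le m$, then $\frac{i-1}l<\frac jm\le\frac jl$, so $i\le j$. Reversing time gives $l-i\le m-j$. Thus $W$ is one-sided.

The fractions with denominator at most $n$ cut $[0,1]$ into intervals $I$ of length $|I|\ge\frac1{n(n-1)}$. If $u_I$ is the midpoint of $I$, then

$$k_W(\boldsymbol x,\boldsymbol y)=\prod_Ik\big(x_{\lceil lu_I\rceil},y_{\lceil mu_I\rceil}\big)^{|I|},$$

and every factor is p.d. ∎

Table 1 compares the orders of divisibility. The gain in its last column has a cost: linear rescaling identifies $(a,b)$ with $(a,a,b,b)$, so it loses properties 3 to 5 of Theorem 1.

| $n$ | Proof in [1]: $n!$ | Single root: $L_n$ | Half-line: $B_n$ | Half-line, best one-sided weighting: $n(n-1)$ |
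|---|---|---|---|---|
| 4 | 24 | 12 | 12 | 12 |
| 6 | 720 | 60 | 60 | 30 |
| 10 | 3 628 800 | 2 520 | 1 260 | 90 |
| 29 | $\approx8.8\cdot10^{30}$ | $\approx2.3\cdot10^{12}$ | $\approx1.2\cdot10^9$ | 812 |

Table 1: Orders of divisibility. The last three columns are optimal, and $29$ is the largest length in the experiments of [1].

## 5 Conclusion

On sequences of length at most $n$, the hypothesis of [1] can be replaced by the positive definiteness of $\lceil n/2\rceil$ explicit powers of the base kernel, and every sufficient set of powers implies this condition. On sequences of unbounded length, infinite divisibility is necessary as well as sufficient. For base kernels such as the Gaussian, the only information that $k^*$ loses about a sequence, or about a distribution of sequences, is the length of constant sequences.

The optimality at fixed $n$ concerns guarantees over all $T$-divisible kernels. Apart from the polynomial case (2), we have not characterized the individual base kernels for which $k^*$ is p.d. on $\mathcal X^{\le n}$.
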